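\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=31mm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vbeta}{{\boldsymbol{\beta}}}
\newcommand{\hbeta}{{\boldsymbol{\hat\beta}}}
\newcommand{\vxi}{{\boldsymbol{\xi}}}
\newcommand{\veta}{{\boldsymbol{\eta}}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\vu}{{\boldsymbol{u}}}
\newcommand{\vx}{{\boldsymbol{x}}}
\newcommand{\vz}{{\boldsymbol{z}}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vy}{\mathbf{y}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
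\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{\bf Tuning penalized least squares by a median\\ when the noise is not Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
Under Gaussian noise, a least squares estimator penalized by a norm can be tuned from the median of the stochastic error. It then satisfies oracle inequalities at all confidence levels and in expectation, with a remainder of order $\sigma^2/n$ whatever the design and the norm. We ask which median should be used for other noise distributions. For independent centered errors with finite variances, we show that the inequalities in expectation remain true, with absolute constants, if the median is computed under the symmetrized zero-bias transform of the noise. Up to constants, no distribution with lighter tails can replace this transform. More generally, we characterize the distributions whose median yields bounds on a given moment of the loss, or at all confidence levels. The median under the noise itself is adequate for log-normal errors, is never adequate for heavier tails, and fails for some subgaussian errors. The proofs rest on a clipping theorem for convex sets under arbitrary product measures.
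\end{abstract}

\section{Introduction}

The LASSO, the group LASSO and the nuclear norm penalized estimator are least squares (LS) estimators with a penalty $\lambda\|\cdot\|$, where $\|\cdot\|$ is a norm. Their classical analysis \cite{BRT} takes place on the event where $\lambda$ dominates the stochastic error, so that $\lambda$ has to increase with the desired confidence level. For Gaussian noise this dependence was removed in \cite{slope,BT}. Bellec, Lecu\'e and Tsybakov \cite{BLT} then gave a rule that applies to every decomposable norm and every design: take $\lambda$ at least ten times the \emph{median} of the stochastic error. The oracle inequality then holds in deviation with a remainder of order $\sigma^2\log(1/\delta)/n$, and in expectation with a remainder of order $\sigma^2/n$.

This rule makes sense for any noise, but its justification relies on Gaussian concentration. Two questions arise.
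\begin{itemize}
\item[(i)] For which noise distributions is the rule correct?
\item[(ii)] When it is not, can it be repaired by computing the median under another distribution, and what is the lightest such distribution?
\end{itemize}

Several known results bear on these questions. Subgaussian noise can be handled by tuning as if the noise were Gaussian; see \cite{slope} for the LASSO and SLOPE. Concentration of convex Lipschitz functions gives a sufficient condition in (i). It holds for bounded noise \cite{Tal}, and its dimension-free forms are characterized in \cite{BG,GRSST}. They require exponential tails, and for general subgaussian coordinates a logarithm of $n$ is lost \cite{HT}. The closest probabilistic result is the comparison of weak and strong moments of Lata{\l}a and Strzelecka \cite{LS}. It assumes $\|\xi_i\|_{L_{2p}}\le C\|\xi_i\|_{L_p}$ for all $p\ge2$, which excludes log-normal and polynomial tails. If only the variance is finite, the Efron--Stein inequality leads to the remainder $\E\max_i\xi_i^2/n$, which can be almost of constant order. Finally, for soft thresholding, Averkamp and Houdr\'e \cite{AH} showed that the right threshold is governed by the function $t\mapsto\E(|\xi_1|-t)_+^2$.

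In this paper we answer both questions. The answer to (ii) is the symmetrized zero-bias transform $\xi\mapsto\xi^*$ of Stein's method \cite{GR}. Its geometric form is as follows. If $\xi_1,\dots,\xi_n$ are independent and centered, with variances at most $\sigma^2$, then for every closed symmetric convex set $K\subset\R^n$,
\begin{equation}\label{eq:intro}
\bP\big((\xi_1^*,\dots,\xi_n^*)\in K\big)\ge \tfrac12
\quad\Longrightarrow\quad
\E\dist^2\big((\xi_1,\dots,\xi_n),CK\big)\le C\sigma^2 ,
\end{equation}
where the $\xi_i^*$ are independent, the distance is Euclidean and $C$ is an absolute constant. Centered Gaussian laws are fixed points of the transform, which is why it is not visible in \cite{BLT}. The transform was used in \cite{FGRS} for a different purpose, namely shrinkage and unbiased risk estimation.

Section~\ref{sec:oracle} proves \eqref{eq:intro} and the resulting oracle inequalities. Section~\ref{sec:control} gives necessary and sufficient conditions for all moments and for deviations, and shows that soft thresholding of pure noise is the worst case among all norms, designs and means. Question (i) is made explicit in Section~\ref{sec:examples}. Our absolute constants are large, and we have not tried to optimize them.

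\section{Statement of the problem}

The observation is $\vy=\vf+\vxi\in\R^n$, where $\vf$ is deterministic and $\vxi$ has independent centered coordinates with $0<\E\xi_i^2\le\sigma^2$. We write $|\cdot|_q$ for the $\ell_q$ norm and $\|\cdot\|_n=|\cdot|_2/\sqrt n$. Let $H$ be a Hilbert space, $\mathbb B\subset H$ a closed convex set, $\|\cdot\|$ a norm on $H$ and $\X:H\to\R^n$ a deterministic linear operator. We consider a measurable solution
\[
\hbeta\in\argmin_{\vbeta\in\mathbb B}\big(\|\X\vbeta-\vy\|_n^2+\lambda\|\vbeta\|\big).
\]
The stochastic error is $N_\X(\vxi)$, where
\[
N_\X(\vx)\triangleq\sup_{\|\vu\|\le1}\frac1n\,\vx^\top\X\vu,\qquad \vx\in\R^n .
\]
We suppose that this seminorm is finite, as it is when $\dim H<\infty$. The following is Assumption 4.1 of \cite{BLT}. It is in force throughout, and it covers the $\ell_1$, group LASSO and nuclear norms.

\begin{assumption}\label{ass}
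There are a set $\mathbb A\subset\mathbb B$ and linear operators $\cP_\vbeta$ on $H$ such that, with $\cP_\vbeta^\perp=I-\cP_\vbeta$, for all $\vbeta\in\mathbb A$ and $\vbeta'\in H$,
\[
\cP_\vbeta\vbeta=\vbeta,\qquad
\|\vbeta\|-\|\vbeta'\|\le\|\cP_\vbeta(\vbeta-\vbeta')\|-\|\cP_\vbeta^\perp\vbeta'\| .
\]
\end{assumption}

The compatibility factor $\mu(\vbeta)\in[0,\infty]$ is the least $\mu$ such that $\|\cP_\vbeta\vu\|\le\mu\|\X\vu\|_n$ for all $\vu\in H$ with $\|\cP_\vbeta^\perp\vu\|\le4\|\cP_\vbeta\vu\|$. Our object of study is the rescaled remainder of the oracle inequality,
\[
\cE\triangleq n\Big(\|\X\hbeta-\vf\|_n^2-\inf_{\vbeta\in\mathbb A}\Big[\|\X\vbeta-\vf\|_n^2+\frac{16}{25}\lambda^2\mu^2(\vbeta)\Big]\Big)_+ .
\]
Given a random vector $\veta$ in $\R^n$, we say that $\tau>0$ is \emph{calibrated on $\veta$} if
\[
\bP\big(N_\X(\veta)\le\tau\big)\ge 1/2 .
\]
By \cite[Theorem 4.3]{BLT}, if $\vxi\sim\mathcal N(0,\sigma^2I)$, $\tau$ is calibrated on $\vxi$ and $\lambda\ge10\tau$, then $\cE/\sigma^2$ has an exponential tail with absolute constants. We look for the pairs $(\vxi,\veta)$ for which $\cE$ is bounded in a similar way.

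\section{Basic tools}

We first reduce the problem to a splitting of the noise into a part absorbed by the penalty and a part of small Euclidean norm. The argument is a deterministic version of the proof of \cite[Theorem 4.3]{BLT}.

\begin{proposition}\label{prop:det}
Suppose that $\vxi=\vz+\vomega$ with $N_\X(\vz)\le\lambda/4$. Then $\cE\le9|\vomega|_2^2$. If $\vf=\X\vbeta^*$ with $\vbeta^*\in\mathbb A$, then also
$\|\hbeta-\vbeta^*\|\le2\lambda\mu^2(\vbeta^*)+5|\vomega|_2^2/(n\lambda)$.
\end{proposition}

\begin{proof}
Fix $\vbeta\in\mathbb A$ with $\mu=\mu(\vbeta)<\infty$. Put $\vu=\hbeta-\vbeta$, $x=\|\X\vu\|_n$, $u_1=\|\cP_\vbeta\vu\|$, $u_2=\|\cP_\vbeta^\perp\vu\|$ and $\nu=\|\vomega\|_n$. The optimality of $\hbeta$ gives \cite[Proposition 3.2]{BLT}
\[
\Delta\triangleq\|\X\hbeta-\vf\|_n^2-\|\X\vbeta-\vf\|_n^2
\le\frac2n\vxi^\top\X\vu+\lambda\|\vbeta\|-\lambda\|\hbeta\|-x^2 .
\]
The first term on the right is at most $\lambda(u_1+u_2)/2+2\nu x$. By Assumption~\ref{ass},
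\begin{equation}\label{eq:basic}
\Delta\le\frac\lambda2(3u_1-u_2)+2\nu x-x^2 .
\end{equation}

{\it Case 1: $u_2\le4u_1$.} Then $u_1\le\mu x$, so that
$\Delta\le(\frac34\lambda\mu+\nu)^2\le\frac{16}{25}\lambda^2\mu^2+9\nu^2$.
If $\vbeta=\vbeta^*$, then $\Delta=x^2$ and \eqref{eq:basic} gives
$\frac\lambda2(u_1+u_2)\le2(\lambda\mu+\nu)x-2x^2\le\lambda^2\mu^2+\nu^2$.

{\it Case 2: $u_2>4u_1$.} Then $u_2-3u_1\ge(u_1+u_2)/5$, so that $\Delta\le\nu^2$. If $\vbeta=\vbeta^*$, we get
$\frac\lambda{10}(u_1+u_2)\le2\nu x-2x^2\le\nu^2/2$.

Since $\|\vu\|\le u_1+u_2$, both claims follow.
\end{proof}

Write $[x]_t=\max(-t,\min(x,t))$ for $x$ clipped at level $t$, and let $(e_i)$ be the canonical basis of $\R^n$. The next lemma turns a bound in probability into a moment bound. It uses the stopping argument of Hoffmann-J{\o}rgensen \cite[Chapter 6]{LT} and Kleitman's theorem (\cite{Kl}, see also \cite[Chapter 4]{Bo}). The latter states that if $J$ vectors in a normed space have norms greater than $1$, then their sum with independent uniform signs falls in a given closed ball of radius $1$ with probability at most
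$2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$.

\begin{lemma}\label{lem:mean}
Let $\eta_1,\dots,\eta_n$ be independent and symmetric, and let $N$ be a norm on $\R^n$ with $\bP(N(\veta)\le1)\ge1/5$. Put $s_i=2/N(e_i)$ and $\bar\eta_i=[\eta_i]_{s_i}$. Then
\[
\sum_{i=1}^n\bP(|\eta_i|>s_i)\le200,\qquad \big(\E N^2(\bar\veta)\big)^{1/2}\le M\triangleq1300 .
\]
\end{lemma}

\begin{proof}
Write $\veta_I=\sum_{i\in I}\eta_ie_i$. Scan the indices from left to right, and close the current block $B$ as soon as $\bP(N(\veta_B)>1)\ge1/4$. Let $m$ be the number of closed blocks and $J$ the random number of those with $N(\veta_B)>1$. Multiplying the blocks by independent signs does not change the law of $\veta$, and $J$ stochastically dominates the binomial law with parameters $m$ and $1/4$. Kleitman's theorem, applied conditionally on $\veta$ and on the signs of the other blocks, yields
\[
1/5\le\E(J+1)^{-1/2}\le\big(4/(m+1)\big)^{1/2}.
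\]
Thus $m\le99$. After removing the last index of each closed block, we are left with at most $100$ intervals $I$, each satisfying $\bP(N(\veta_I)>1)<1/4$.

Fix such an $I$. By L\'evy's inequality, with probability at least $1/2$ all partial sums of $\veta_I$ have norm at most $1$. On this event $|\eta_i|\le s_i$ for all $i\in I$. Hence $\sum_{i\in I}\bP(|\eta_i|>s_i)\le\log2$.

Let $S_j$ be the partial sums of $S=\bar\veta_I$ and let $\ell$ be the first index with $N(S_\ell)>1$, or $\ell=\infty$ if there is none. We have $\bP(\ell<\infty)\le1/2$ and
\[
N(S)\le3+\mathbf 1_{\{\ell<\infty\}}N(S-S_\ell).
\]
The vector $S-S_j$ is independent of $\{\ell=j\}$, and $\E N^2(S-S_j)\le\E N^2(S)$ by Jensen's inequality. So the finite number $L=(\E N^2(S))^{1/2}$ satisfies $L\le3+L/\sqrt2$, whence $L\le11$.

Each removed index contributes at most $1$ to the first quantity in the lemma and at most $2$ to the second. Summing the contributions completes the proof.
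\end{proof}

The following theorem replaces Gaussian concentration. It says that the noise can be forced into a fixed multiple of a convex set, on every outcome, by clipping and slightly shifting its coordinates one after another. The expected number of clipping levels that $\veta$ would exceed is bounded, just as for a cube of probability $1/2$. A sequence is called \emph{predictable} if its $i$th term is a function of $\xi_1,\dots,\xi_{i-1}$.

\begin{theorem}\label{th:clip}
For $b\ge1$ and $r\ge1$ there is a constant $C_0=C_0(b,r)$ with the following property. Let $\eta_1,\dots,\eta_n$ be independent and symmetric, with tails $G_i(t)=\bP(|\eta_i|>t)$ such that
\begin{equation}\label{eq:dom}
\bP(|\xi_i|>t)\le b\,G_i(t)\qquad\text{for all } t>0 \text{ and all } i.
\end{equation}
Let $N$ be a seminorm on $\R^n$ with $\bP(N(\veta)\le1)\ge1/4$. Put
$w_i(t)=\min\{G_i(t),\,\E\min(\xi_i^2/t^2,1)\}$.
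Then there are predictable $T_i>0$ and $d_i\in\R$ such that
\begin{itemize}
\item[(a)] the vector $\vz=([\xi_i]_{T_i}-d_i)_{i\le n}$ always satisfies $N(\vz)\le C_0$;
\item[(b)] $\E\big(\sum_iG_i(T_i)\big)^r\le C_0$;
\item[(c)] $W\triangleq\sum_i\big(w_i(T_i)+d_i^2/\sigma^2\big)$ satisfies $\E\exp(W/C_0)\le2$.
\end{itemize}
\end{theorem}

The coordinate-by-coordinate construction is in the spirit of the coupling method of \cite{Ma}, and the use of a barrier is borrowed from \cite{BSS}.

\begin{proof}
Replacing $N$ by $\max(N,|\cdot|_\infty/R)$ with $R$ large, we may assume that $N$ is as in Lemma~\ref{lem:mean}, whose notation we keep. Set $k=4r$ and $\varepsilon=1/(200b)$, and define
\[
v_i(y_1,\dots,y_i)=M^{-2}\,\E N^2(y_1,\dots,y_i,\bar\eta_{i+1},\dots,\bar\eta_n),\qquad 0\le i\le n .
\]
We construct $\zeta_i=(\varepsilon/k)([\xi_i]_{T_i}-d_i)$ recursively so that
\[
D_i\triangleq2-v_i(\zeta_1,\dots,\zeta_i)
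\]
stays positive. Note that $D_0\ge1$ and $D_i\le2$. In Steps 1--3 we fix $i$ and condition on $\xi_1,\dots,\xi_{i-1}$. We assume that $D=D_{i-1}>0$ and mostly omit the index $i$.

\medskip
{\it Step 1: construction.} The function $\psi(y)=v_i(\zeta_1,\dots,\zeta_{i-1},y)^{1/2}$ is convex and nonnegative, and
$\psi^2(0)\le\E\psi^2(\bar\eta_i)=2-D$. Let $\kappa$ be its right derivative at $0$, and put
\[
\alpha=\frac{2\psi(0)\kappa}{D},\qquad
h(y)=\frac{\psi^2(y)-\psi^2(0)}{D}-\alpha y,\qquad
g(y)=h(y)+h(-y).
\]
The functions $h$ and $g$ are convex, nonnegative and vanish at $0$. If $\kappa y\ge0$, then $\psi(y)\ge\psi(0)+\kappa y\ge0$, so that $h(y)\ge\kappa^2y^2/D$. As $\alpha^2\le8\kappa^2/D^2$, we obtain
\begin{equation}\label{eq:curv}
g(y)\ge D\alpha^2y^2/8\qquad\text{for all } y .
\end{equation}
Let $T$ be the largest $t\in(0,s_i]$ such that $|\alpha|t+g(t)\le1$. Define
\[
x=[\xi_i]_T,\qquad d=\E x+\alpha\E x^2,\qquad \zeta=\frac\varepsilon k(x-d),
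\]
\[
q=\alpha^2\E x^2\le1,\qquad \gamma=\tfrac12\E g([\eta_i]_T)\le\tfrac12 .
\]
The quantities $T,d,q,\gamma$ are Borel functions of the past.

\medskip
{\it Step 2: one step of the barrier.} Since $\bar\eta_i$ is symmetric and $T\le s_i$, we have $\E h(\bar\eta_i)\ge\gamma$. Therefore
\begin{equation}\label{eq:ratio}
\frac{D_i}{D}=1+\E h(\bar\eta_i)-\alpha\zeta-h(\zeta)\ge1-\frac Yk,
\qquad Y\triangleq k\alpha\zeta+kh(\zeta)-\frac\gamma4 .
\end{equation}
The term $k\alpha\zeta=\varepsilon(\alpha(x-\E x)-q)$ is bounded by $3\varepsilon$ in absolute value. It has mean $-\varepsilon q$ and second moment at most $2\varepsilon^2q$. Next, $|\alpha|T\le1$ gives $|d|\le2\E|x|$. As $g$ is even and convex with $g(0)=0$ and $g(T)\le1$,
\[
0\le kh(\zeta)\le kg\Big(\frac\varepsilon k|x|+\frac{2\varepsilon}k\E|x|\Big)
\le\varepsilon\big(g(x)+2\E g(x)\big)\le3\varepsilon .
\]
By \eqref{eq:dom}, $\E g(x)\le b\,\E g([\eta_i]_T)=2b\gamma$. Hence $\E kh(\zeta)\le6\varepsilon b\gamma=0.03\gamma$. Using
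$Y^2\le2(k\alpha\zeta)^2+2(kh(\zeta))^2+\gamma^2/8$, we arrive at
\[
Y\le6\varepsilon<\tfrac12,\qquad
\E Y\le-\varepsilon q-0.22\gamma,\qquad
\E Y^2\le4\varepsilon^2q+0.07\gamma .
\]
In particular $D_i>0$, so the construction can continue. By \eqref{eq:ratio} and Bernoulli's inequality,
$(D/D_i)^k\le(1-Y)^{-1}\le1+Y+2Y^2$. Consequently,
\begin{equation}\label{eq:step}
\E(D/D_i)^k\le1-\frac\varepsilon2(q+\gamma).
\end{equation}

\medskip
{\it Step 3: the cost of one step.} Suppose that $T<s_i$, so that $|\alpha|T+g(T)=1$. Note that $g(T)G_i(T)\le2\gamma$. If $g(T)\ge1/2$, then $G_i(T)\le4\gamma$. Otherwise $|\alpha|T\ge1/2$. Then $w_i(T)\le\E x^2/T^2\le4q$, and \eqref{eq:curv} gives $g(T)\ge D/32$. Including the case $T=s_i$, we always have
\begin{equation}\label{eq:cost}
G_i(T)\le G_i(s_i)+\frac{64\gamma}{D},\qquad
w_i(T)\le G_i(s_i)+4(q+\gamma).
\end{equation}
Since $\xi_i$ is centered, $(\E x)^2=(\E(\xi_i-x))^2\le\sigma^2\bP(|\xi_i|>T)\le b\sigma^2w_i(T)$. Thus
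\begin{equation}\label{eq:shift}
d^2\le2\sigma^2\big(bw_i(T)+q\big).
\end{equation}

\medskip
{\it Step 4: conclusion.} The inequality $D_n>0$ means that $N(\vz)<\sqrt2Mk/\varepsilon$, which is (a). Let $\Gamma_i=\sum_{j\le i}(q_j+\gamma_j)$. By \eqref{eq:step}, $D_i^{-k}\exp(\varepsilon\Gamma_i/2)$ is a positive supermartingale with initial value at most $1$. Hence
\[
\E\exp(\varepsilon\Gamma_n/2)\le2^k,\qquad
\bP\big(\max_iD_i^{-1}\ge t\big)\le t^{-4r}\quad(t>0).
\]
The first bound, \eqref{eq:cost}, \eqref{eq:shift} and Lemma~\ref{lem:mean} give (c) for $C_0$ large enough. The second bound gives $\E\max_iD_i^{-2r}\le2$. Since
$\sum_iG_i(T_i)\le200+64\,\Gamma_n\max_iD_i^{-1}$, assertion (b) follows from the Cauchy--Schwarz inequality.
\end{proof}

We will use Theorem~\ref{th:clip} through the following bound on $\vomega=\vxi-\vz$:
\begin{equation}\label{eq:omega}
|\vomega|_2^2\le2\sum_{i=1}^nZ_i+2\sigma^2W,\qquad Z_i\triangleq(|\xi_i|-T_i)_+^2 .
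\end{equation}

\section{Oracle inequalities}\label{sec:oracle}

For a centered random variable $\xi$ with $0<\E\xi^2<\infty$, let $\xi^*$ be the symmetric random variable with
\begin{equation}\label{eq:zb}
\bP(|\xi^*|>t)=\frac{\E\,|\xi|(|\xi|-t)_+}{\E\xi^2},\qquad t\ge0 .
\end{equation}
To simulate $\xi^*$, draw from the law of $\xi$ reweighted by $x^2$ and multiply by an independent uniform variable on $[-1,1]$. This is the zero-bias transform of \cite{GR} with a random sign. If $\xi$ is Gaussian, then $\xi^*$ has the law of $\xi$. We denote by $\vxi^*$ the vector with independent coordinates $\xi_i^*$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds for all independent centered $\xi_i$ with $0<\E\xi_i^2\le\sigma^2$. The implication \eqref{eq:intro} is true for every closed symmetric convex $K\subset\R^n$. If $\tau$ is calibrated on $\vxi^*$ and $\lambda\ge C\tau$, then $\E\cE\le C\sigma^2$, and in particular
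\[
\E\|\X\hbeta-\vf\|_n^2\le\inf_{\vbeta\in\mathbb A}\Big[\|\X\vbeta-\vf\|_n^2+\frac{16}{25}\lambda^2\mu^2(\vbeta)\Big]+\frac{C\sigma^2}n .
\]
If moreover $\vf=\X\vbeta^*$ with $\vbeta^*\in\mathbb A$, then
\[
\E\|\hbeta-\vbeta^*\|\le2\lambda\mu^2(\vbeta^*)+\frac{C\sigma^2}{n\lambda}.
\]
These statements remain true if $\vxi^*$ is replaced by any vector $\veta$ of independent symmetric variables whose tails satisfy, for all $t>0$,
\begin{equation}\label{eq:two}
\bP(|\xi_i|>t)\le2G_i(t),\qquad \E(|\xi_i|-t)_+^2\le\sigma^2G_i(t).
\end{equation}
\end{theorem}

\begin{proof}
Assume first \eqref{eq:two}, and apply Theorem~\ref{th:clip} with $b=2$ and $r=1$. Since $T_i$ is predictable, $\E Z_i\le\sigma^2\E G_i(T_i)$. By \eqref{eq:omega}, (b) and (c), we get $\E|\vomega|_2^2\le4C_0\sigma^2$.

For the oracle inequalities, take $N=N_\X/\tau$. Then $N_\X(\vz)\le\lambda/4$ as soon as $\lambda\ge4C_0\tau$, and Proposition~\ref{prop:det} applies. For \eqref{eq:intro}, take as $N$ the gauge of the closed Euclidean $\delta$-neighborhood of $K$. Then $\dist(\vxi,C_0K)\le|\vomega|_2+C_0\delta$. Take second moments and let $\delta\to0$.

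It remains to check \eqref{eq:two} for $\veta=2\vxi^*$, since the factor $2$ only affects $C$. The second inequality follows from $(x-t)_+^2\le x(x-t/2)_+$ for $x\ge0$. For the first one, \eqref{eq:zb} gives
\[
G_i(t)\ge\frac{\E\,\xi_i^2\mathbf 1_{\{|\xi_i|>t\}}}{2\E\xi_i^2}\ge\frac12\bP(|\xi_i|>t),
\]
because nondecreasing functions of $|\xi_i|$ are nonnegatively correlated.
\end{proof}

\section{Control of the remainder term}\label{sec:control}

We now determine all the distributions that can be used for tuning. In this section and the next, unless stated otherwise, the $\xi_i$ are copies of a centered variable $\xi$ with variance $\sigma^2\in(0,\infty)$. The $\eta_i$ are independent copies of a nonconstant variable $\eta$, which need not be symmetric. We write $\pi(t)=\bP(|\eta|>t)$. A \emph{problem} is any choice of $n,H,\|\cdot\|,\X,\mathbb B,\mathbb A,(\cP_\vbeta)$ and $\vf$ as in Section~2.

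\begin{definition}
Let $r\ge1$. The variable $\eta$ is \emph{valid of order $r$} for $\xi$ if there are constants $A,B$ such that $\E\cE^r\le B$ in every problem, whenever $\tau$ is calibrated on $\veta$ and $\lambda\ge A\tau$. It is \emph{valid in deviation} if the same is true with the conclusion $\E\exp(\cE/B)\le2$.
\end{definition}

Up to the value of $B$, validity in deviation means that the oracle inequality holds for every $\delta\in(0,1)$ with probability $1-\delta$ and remainder $B\log(2/\delta)/n$.

Our lower bounds come from one family of problems. For $m\le n$, let $H=\mathbb B=\R^m$, $\|\cdot\|=|\cdot|_1$, $\X\vbeta=(\vbeta,0)$, $\vf=0$, $\mathbb A=\{0\}$ and $\cP_0=0$. If $t>0$ and $m\pi(t)\le1/2$, then $\tau=t/n$ is calibrated on $\veta$. For $\lambda=2a\tau$ the estimator is soft thresholding at level $at$, and
\begin{equation}\label{eq:soft}
\cE=\sum_{i=1}^m(|\xi_i|-at)_+^2 .
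\end{equation}

\begin{theorem}\label{th:iff}
The variable $\eta$ is valid of order $r$ for $\xi$ if and only if there are $a,b>0$ such that
\begin{equation}\label{eq:crit1}
\E(|\xi|-at)_+^{2r}\le b\,\bP(|\eta|>t)\qquad\text{for all }t>0 .
\end{equation}
It is valid in deviation if and only if there are $a,b>0$ such that
\begin{equation}\label{eq:crit2}
\E\exp\big((|\xi|-at)_+^2/b\big)-1\le b\,\bP(|\eta|>t)\qquad\text{for all }t>0 .
\end{equation}
\end{theorem}

\begin{proof}
{\it Necessity.} Let $\Phi(z)=z^r$ or $\Phi(z)=e^{z/B}-1$, so that validity gives $\E\Phi(\cE)\le B'\triangleq\max(B,1)$. Both functions are superadditive on $[0,\infty)$. Put $a=A/2$. If $\pi(t)\le1/2$, use \eqref{eq:soft} with $m=n=\lfloor1/(2\pi(t))\rfloor\ge1/(4\pi(t))$, or with $m=n\to\infty$ if $\pi(t)=0$. This yields
\[
\E\Phi\big((|\xi|-at)_+^2\big)\le4B'\pi(t).
\]
A single such $t$ shows that $\E\Phi(\xi^2/4)<\infty$. For $b$ large enough this also covers the values of $t$ with $\pi(t)>1/2$.

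\medskip
{\it Sufficiency: reduction to Theorem~\ref{th:clip}.} Let now $\Phi(z)=z^r$ or $\Phi(z)=e^{z/b}-1$, according to the criterion assumed. Constants below depend only on $r$ and on the two laws. Choose $t_0>0$ with $\pi(t_0)>0$. Then $\bP(|\xi|>2at)\le b_1\pi(t)$ for all $t>0$. This follows from Markov's inequality if $t\ge t_0$, and from $\pi(t)\ge\pi(t_0)$ otherwise.

Let $\eta'$ be an independent copy of $\eta$. There is $c>0$ such that
$\bP(|\eta-\eta'|>ct)\ge c\pi(t)$ for all $t>0$.
Indeed, $\bP(|\eta-\eta'|>t/2)\ge\pi(t)/2$ for large $t$, and on a bounded range of $t$ it is enough that $\eta$ is nonconstant. The tail $G$ of the symmetric variable $\eta^\circ=2a(\eta-\eta')/c$ therefore satisfies
\begin{equation}\label{eq:red}
\bP(|\xi|>t)\le b_2G(t),\qquad \E\Phi\big((|\xi|-t)_+^2\big)\le b_2G(t)\qquad(t>0),
\end{equation}
with some $b_2\ge1$. If $\tau$ is calibrated on $\veta$, then $N=cN_\X/(4a\tau)$ satisfies $\bP(N(\veta^\circ)\le1)\ge1/4$. Apply Theorem~\ref{th:clip} to $\veta^\circ$ and $N$, with $r=1$ in the deviation case. For $\lambda\ge16aC_0\tau/c$, Proposition~\ref{prop:det} and \eqref{eq:omega} give
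\[
\cE\le18\Big(\sum_iZ_i+\sigma^2W\Big).
\]
In view of (c), it remains to bound $\sum_iZ_i$. Denote by $\E_{i-1}$ the expectation given $\xi_1,\dots,\xi_{i-1}$.

\medskip
{\it Moments.} The Burkholder--Rosenthal inequality for nonnegative adapted sequences \cite{Bu} states that
\[
\E\Big(\sum_iZ_i\Big)^r\le C_r\Big\{\E\Big(\sum_i\E_{i-1}Z_i\Big)^r+\sum_i\E Z_i^r\Big\}.
\]
By \eqref{eq:red}, $\E_{i-1}Z_i^r\le b_2G(T_i)$. Since $Z_i\le Z_i^r+\mathbf 1_{\{Z_i>0\}}$, we also have $\E_{i-1}Z_i\le2b_2G(T_i)$. Both terms are thus bounded by virtue of (b).

\medskip
{\it Deviations.} Letting $t\to0$ in \eqref{eq:crit2} gives $\E e^{\xi^2/b}\le1+b$. As $(x-t)^2\le x^2-t^2$ for $x\ge t$,
\[
\E\Phi\big((|\xi|-t)_+^2\big)\le(1+b)e^{-t^2/b}\le b_3\,\E\min(\xi^2/t^2,1),
\]
where we used $\E\min(\xi^2/t^2,1)\ge\min(1,t^{-2})\,\E\min(\xi^2,1)$. Together with \eqref{eq:red}, this shows that $\E_{i-1}\Phi(Z_i)\le b_4w_i(T_i)$. For $u\in(0,1]$ we have $\Phi(uz)\le u\Phi(z)$, and so
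$\E_{i-1}e^{uZ_i/b}\le\exp(ub_4w_i(T_i))$. It follows that
\[
\E\exp\Big(\frac ub\sum_iZ_i-ub_4W\Big)\le1 .
\]
Choose $u\le1/(b_4C_0)$. The Cauchy--Schwarz inequality and (c) give
$\E\exp(\frac u{2b}\sum_iZ_i)\le\sqrt2$, which completes the proof.
\end{proof}

It is enough to check \eqref{eq:crit1} or \eqref{eq:crit2} for $t$ larger than some $t_1\ge t_0$. Multiplying $a$ by $t_1/t_0$ then covers $t\in[t_0,t_1]$, and increasing $b$ covers $t<t_0$.

The first consequence is that the transform in Theorem~\ref{th:main} is the right one.

\begin{corollary}\label{cor:min}
The variable $\eta$ is valid of order $1$ for $\xi$ if and only if there are $a,b>0$ such that $\bP(|\xi^*|>at)\le b\,\bP(|\eta|>t)$ for all $t>0$.
\end{corollary}

\begin{proof}
For $x\ge0$ we have $x(x-2t)_+\le(x-t)_+^2\le x(x-t)_+$. Hence
\[
\sigma^2\bP(|\xi^*|>2t)\le\E(|\xi|-t)_+^2\le\sigma^2\bP(|\xi^*|>t),
\]
and we apply Theorem~\ref{th:iff}.
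\end{proof}

This minimality concerns rules that work in all problems. In a particular problem a smaller $\lambda$ may suffice.

When the rule of \cite{BLT} is not valid, Theorem~\ref{th:clip} also measures its failure at each sample size. Define
\[
\rho_n(a)=\sup\big\{m\,\E(|\xi|-at)_+^2:\ m\in\{1,\dots,n\},\ t>0,\ m\,\bP(|\xi|>t)\le1/2\big\}.
\]

\begin{theorem}\label{th:n}
Let $\xi$ be symmetric. Let $\mathcal R_n(a)$ be the supremum of $\E\cE$ over all problems with $n$ observations, all $\tau$ calibrated on $\vxi$ and all $\lambda\ge2a\tau$. There is an absolute constant $C$ such that, for all $n\ge1$ and $a\ge1$,
\[
\mathcal R_n(a)\ge\rho_n(a),\qquad \mathcal R_n(Ca)\le C\big(\sigma^2+\rho_n(a)\big).
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:soft}. For the upper bound, apply Theorem~\ref{th:clip} with $b=r=1$, $N=N_\X/(a\tau)$ and $\eta$ distributed as $a\xi$, so that $G(t)=\bP(|\xi|>t/a)$. We claim that
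\[
\E(|\xi|-t)_+^2\le\big(\sigma^2+\rho_n(a)\big)\big(4G(t)+1/n\big)\qquad(t>0).
\]
This is clear if $G(t)>1/2$. Otherwise, use the pair $m=\min(n,\lfloor1/(2G(t))\rfloor)$ and $t/a$ in the definition of $\rho_n(a)$. By the claim and (b), $\sum_i\E Z_i\le(4C_0+1)(\sigma^2+\rho_n(a))$. We conclude by \eqref{eq:omega}, (c) and Proposition~\ref{prop:det}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Calibration on the noise itself}

This is the rule of \cite{BLT}. Its validity in deviation is described by \eqref{eq:crit2} with $\eta=\xi$. For moments, the criterion simplifies and does not depend on the order.

\begin{proposition}\label{prop:self}
Let $r\ge1$. The variable $\xi$ is valid of order $r$ for itself if and only if, for some $a>1$,
\begin{equation}\label{eq:self}
\bP(|\xi|>at)\le t^{-1}\,\bP(|\xi|>t)\qquad\text{for all large }t .
\end{equation}
In that case there is $c>0$ such that $\bP(|\xi|>t)\le\exp(-c\log^2t)$ for all large $t$.
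\end{proposition}

\begin{proof}
Here $\pi$ is the tail of $|\xi|$. By Markov's inequality, \eqref{eq:crit1} implies $\pi(2at)\le b(at)^{-2r}\pi(t)$, and hence \eqref{eq:self} with another $a$. Conversely, iterating \eqref{eq:self} gives, for large $t$ and all $j\ge1$,
\[
\pi(a^jt)\le a^{-j(j-1)/2}\,t^{-j}\pi(t).
\]
Fixing $t$ proves the last assertion. With $l=\lceil2r\rceil$ and large $t\ge2a^{2r}$, we also get
\[
\E(|\xi|-a^lt)_+^{2r}\le\sum_{j\ge l}(a^{j+1}t)^{2r}t^{-j}\pi(t)\le2a^{2r(l+1)}\pi(t),
\]
which is \eqref{eq:crit1} for large $t$.
\end{proof}

Condition \eqref{eq:self} holds for the Weibull tails $\exp(-t^\theta)$ with any $\theta>0$. It also holds, with $a=e^{s^2}$, when $\log|\xi|\sim\mathcal N(0,s^2)$. By the last assertion of the proposition, log-normal tails are thus the heaviest ones for which the rule works. For Student noise with $\theta>2$ degrees of freedom, $\E(|\xi|-t)_+^2$ is of order $t^{2-\theta}$. Theorem~\ref{th:n} then shows that, for each large fixed $a$, the worst-case remainder $\mathcal R_n(a)/n$ has exact order $n^{2/\theta-1}$.

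Light tails alone are not enough. Let $\xi$ be symmetric with $\bP(|\xi|=j!)$ proportional to $\exp(-(j!)^2)$, $j\ge1$. This variable is subgaussian. For $t=(j-1)!$ and $j\ge2a$, however,
\[
\E(|\xi|-at)_+^2\ge(j!/2)^2\,\bP(|\xi|>t).
\]
So the rule is not valid even of order $1$. Taking $m=n=\lfloor1/(2\bP(|\xi|>t))\rfloor$, we find for every $a$ that $\mathcal R_n(a)\ge c\log n$ for infinitely many $n$, where $c>0$.

\subsection{Gaussian calibration}

Let $\eta\sim\mathcal N(0,1)$. Condition \eqref{eq:crit1}, for any $r$, forces $\xi$ to be subgaussian. Conversely, if $\E e^{\xi^2/b}<\infty$, then the left-hand side of \eqref{eq:crit2} is at most $e^{-a^2t^2/b}\,\E e^{\xi^2/b}$, so that \eqref{eq:crit2} holds after increasing first $b$ and then $a$. Hence tuning as if the noise were Gaussian is valid, in any of our senses, exactly for subgaussian noise. The sufficiency is known: it also follows from Talagrand's comparison theorem for subgaussian processes \cite[Chapter 12]{LT}.

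\subsection{Noise with finitely many moments}

The law of the noise need not be known. Suppose only that the $\xi_i$ are independent and centered with $\E|\xi_i|^q\le1$ for some $q>2$. By Markov's inequality, \eqref{eq:two} holds with $\sigma=1$ for the symmetric Pareto law with tail
\[
G(t)=\min\big(1,t^{-(q-2)}\big).
\]
Theorem~\ref{th:main} therefore applies with this calibration. The exponent $q-2$ cannot be replaced by any $\theta>q-2$, because Student noise with a number of degrees of freedom in $(q,\theta+2)$, suitably scaled, would violate \eqref{eq:crit1}.

With four moments, the tuning parameter has its usual order in standard examples. Indeed, \eqref{eq:zb} gives $\sigma_*^2\triangleq\E(\xi^*)^2=\E\xi^4/(3\sigma^2)$, and $\tau=2\E N_\X(\vxi^*)$ is calibrated on $\vxi^*$. Suppose that $\dim H<\infty$ and that the rows of $\X$ are independent standard Gaussian vectors, independent of the noise. Theorem~\ref{th:main} applies conditionally on $\X$, and the mean of $\tau$ over the design is at most $2\sigma_*\ell^*/\sqrt n$, where $\ell^*$ is the Gaussian mean width of the unit ball of $\|\cdot\|$. For the LASSO, the group LASSO and the nuclear norm, this is the order found in \cite{BLT}.

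Consider finally the LASSO with a deterministic $n\times p$ design whose entries lie in $[-1,1]$. Conditioning on the $|\xi_i^*|$ and using the maximal inequality for Rademacher sums, we get
$\E N_\X(\vxi^*)\le\sigma_*\sqrt{2\log(2p)/n}$. The inequalities of Theorem~\ref{th:main} thus hold for all $n$ and $p$ with
\[
\lambda=C'\sigma_*\sqrt{\frac{\log(2p)}n},
\]
where $C'$ is an absolute constant.

Here the number four cannot be lowered. Take $p=n$, $\vf=0$, $\mathbb B=\R^n$, and let $\X_{ij}=1$ for $i\le j$ and $\X_{ij}=-1$ for $i>j$. Each $e_i$ is half the sum or half the difference of two columns. The optimality condition $|\X^\top(\vy-\X\hbeta)|_\infty\le n\lambda/2$ then gives $|\vy-\X\hbeta|_\infty\le n\lambda/2$, so that
\[
\E\cE=\E|\X\hbeta|_2^2\ge n\,\E(|\xi|-n\lambda/2)_+^2 .
\]
For Student noise with $\theta\in(2,4)$ degrees of freedom and $\lambda=O(\sqrt{\log(2n)/n})$, the right-hand side tends to infinity.

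\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{AH} R. Averkamp and C. Houdr\'e. Wavelet thresholding for non-necessarily Gaussian noise: idealism. {\em Ann. Statist.}, 31:110--151, 2003.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41:1704--1721, 2012.

\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Towards the study of least squares estimators with convex penalty. arXiv:1701.09120, 2017.

\bibitem{slope} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. {\em Ann. Statist.}, 46:3603--3642, 2018.

\bibitem{BT} P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675, 2016.

\bibitem{BRT} P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. {\em Ann. Statist.}, 37:1705--1732, 2009.

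\bibitem{BG} S. G. Bobkov and F. G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. {\em Probab. Theory Related Fields}, 114:245--277, 1999.

\bibitem{Bo} B. Bollob\'as. {\em Combinatorics}. Cambridge University Press, 1986.

\bibitem{Bu} D. L. Burkholder. Distribution function inequalities for martingales. {\em Ann. Probab.}, 1:19--42, 1973.

\bibitem{FGRS} M. Fathi, L. Goldstein, G. Reinert and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. {\em Ann. Statist.}, 50:2737--2766, 2022.

\bibitem{GR} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. {\em Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem{GRSST} N. Gozlan, C. Roberto, P.-M. Samson, Y. Shu and P. Tetali. Characterization of a class of weak transport-entropy inequalities on the line. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54:1667--1693, 2018.

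\bibitem{HT} H. Huang and K. Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. {\em Electron. J. Probab.}, 28, 2023.

\bibitem{Kl} D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. {\em Adv. Math.}, 5:155--157, 1970.

\bibitem{LS} R. Lata{\l}a and M. Strzelecka. Comparison of weak and strong moments for vectors with independent coordinates. {\em Mathematika}, 64:211--229, 2018.

\bibitem{LT} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{Ma} K. Marton. A measure concentration inequality for contracting Markov chains. {\em Geom. Funct. Anal.}, 6:556--571, 1996.

\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\em Publ. Math. IH\'ES}, 81:73--205, 1995.

\end{thebibliography}
\end{footnotesize}

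\end{document}
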